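# Learning Fourier Sparse Set Functions by Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Amrollahi, Zandieh, Kapralov and Krause proved that a set function on $n$ elements with $k$ nonzero Fourier coefficients, all of degree at most $d$, can be learned from $O(kd\log n)$ evaluations in time $O(kn\log^2k\log n\log d)$. We give a short, self-contained proof based on one majority vote and one induction. It has the same sample complexity and the smaller runtime $O(k(n+d\log k)\log n)$. The vote tolerates noise, so the method also proves their $\ell_2/\ell_2$ theorem and saves a factor $\log(d\log n)$ in its sample complexity.

## 1 Introduction

How much machinery does it take to reconstruct a sparse graph from a few of its cuts, or a shallow decision tree from a few of its values? In both cases the unknown function has few nonzero Fourier coefficients, and they all have low degree. The main theorem of Amrollahi, Zandieh, Kapralov and Krause [1, Theorem 2] says that every such function can be learned with few evaluations and in time nearly linear in the size of the ground set. This paper gives a simpler proof.

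**Related work** The algorithm of [1] hashes the spectrum into buckets, identifies the frequencies that are alone in their buckets, subtracts them, and repeats with fewer buckets. Identification is a second recovery algorithm nested inside the first. It hashes the coordinates of a frequency, runs binary searches, and corrects its errors over $O(\log d)$ stages. It is then repeated to meet a failure probability that shrinks from round to round. Each of the two levels has its own induction, Markov estimate and union bound.

One can instead identify a frequency by decoding a BCH code, as in [5, Proposition 1] and [10]. The recovery theorems of [5], like those of [11, 12], assume a random support. BCH codes could also be placed inside the outer loop of [1]. This brings in algebraic decoding, and forming the queries directly from dense parity checks costs order $kdn\log n$, which exceeds the required runtime for large $d$. For constant $d$, the sample bound $O(k\log n)$ already appears in [4]. See [3] for a recent account of sparse Fourier algorithms.

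Our ingredients have earlier sources. Hashing by restriction to a subspace goes back to Goldreich and Levin [8], and we use it in the form found in [1, 11, 12]. Shrinking the hash table and subtracting the estimate inside the buckets come from [7, 9], and we keep this outer loop from [1]. Our vote is the Count Sketch of Charikar, Chen and Farach-Colton [2], read modulo 2. Its closest precedent in learning is due to Feldman [6], who learns a sparse parity one coordinate at a time from nonadaptive queries and uses parity learning to locate a heavy Fourier coefficient.

**Our results** The simplification comes from two observations.

1. The runtime allows $O(n\log n)$ work per bucket, so there is no need to search for the nonzero coordinates of a frequency. We can vote on all $n$ of them. This removes the binary search and the entire inner iteration.
2. Identification only has to succeed with constant probability. A direct induction shows that, with $s$ terms left and $B$ buckets, the whole remaining run fails with probability at most $8s/B$. This removes the amplification, the schedule of failure probabilities and the union bound over rounds.

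Section 3 contains the complete proof of the main theorem. The only Fourier algorithm it calls is the ordinary fast Hadamard transform. Section 4 extends the method to the robust problem and is not needed for the main theorem.

## 2 Problem Statement

Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, and put $\chi_f(t)=(-1)^{\langle f,t\rangle}$. Every $x:\mathbb F_2^n\to\mathbb R$ has a unique expansion
$$x=\sum_{f\in\mathbb F_2^n}\widehat x_f\,\chi_f .$$
These coefficients are those of [1] divided by $2^{n/2}$, which affects neither problem below. We write $|f|$ for the Hamming weight of $f$, and call $f$ *low order* if $|f|\le d$. We assume $k\ge1$ and $1\le d\le n$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

The **exact** problem is:

> **Input:** an oracle for a function $x$ whose Fourier support consists of at most $k$ low order frequencies.
> **Output:** these frequencies and their coefficients. (1)

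**Definition 1** (Tail). For a set $S$ of frequencies, let $\mathrm{tail}_S(x)=\sum_{f\notin S}\widehat x_f^{\,2}$. Let $\mathrm{Err}(\widehat x,k,d)$ be the minimum of $\mathrm{tail}_S(x)$ over all sets $S$ of at most $k$ low order frequencies.

The **robust** problem, for $0<\delta\le1$, is:

> **Input:** an oracle for an arbitrary function $x$.
> **Output:** $\widehat z$, supported on low order frequencies, with $\|\widehat x-\widehat z\|_2^2\le(1+\delta)\,\mathrm{Err}(\widehat x,k,d)$. (2)

Real arithmetic has unit cost. So do operations on indices of $O(\log(nk))$ bits, including drawing a random index. A query costs one step plus the number of bits changed in the stored query point. This is also how shifted queries are charged in [1] (full version, proof of Lemma 13).

## 3 Algorithm and Analysis

We prove the following two theorems.

**Theorem 2.** *For all $n,k,d$, the procedure* LEARN *solves problem* (1) *with probability at least $9/10$. It makes $O(kd\log n)$ nonadaptive queries and runs in time $O(k(n+d\log k)\log n)$.*

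**Theorem 3.** *For all $n,k,d,\delta$, the procedure* ROBUSTLEARN *solves problem* (2) *with probability at least $9/10$. It makes $O(\delta^{-1}kd\log n+\delta^{-2}k)$ nonadaptive queries and, for fixed $\delta$, runs in time $O(k(n+d\log k)\log n)$.*

**Remark:** Since $d\le n$, both runtimes are $O(kn\log k\log n)$. Thus these statements imply Theorems 2 and 3 of [1], the second of which is stated for fixed $\delta$. Problem (2) does not limit the number of output terms. Our robust output has $O(k/\delta)$ terms, while that of [1] has at most $3k$.

### 3.1 Low order frequency recovery

We first recover a single character.

**Definition 4** (Random colorings). Let $L=\lceil\log_2n\rceil+3$. Draw $L$ colorings of $[n]$ with $32d$ colors, choosing all colors independently and uniformly. Let $a_{\ell,i}\in\mathbb F_2^n$ be the indicator of the color class containing $i$ in coloring $\ell$.

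There are at most $32dL$ color classes in all, and their sizes add up to $nL$.

---
**Algorithm 1** VOTE

**input:** the values of a function $u$ at $0$ and at the color classes.

1. For each $i\in[n]$ and $\ell\in[L]$, coloring $\ell$ votes 1 on coordinate $i$ if $u(0)\,u(a_{\ell,i})<0$, and votes 0 otherwise.
2. **return** the vector whose $i$th bit is the majority of the votes on $i$, with ties giving 0.

---

**Lemma 5.** *If $u=c\chi_f$ with $c\ne0$ and $|f|\le d$, then* VOTE$(u)=f$ *with probability at least $7/8$.*

*Proof.* The vote of coloring $\ell$ on $i$ is $\langle f,a_{\ell,i}\rangle$. This equals $f_i$ unless some $i'\ne i$ with $f_{i'}=1$ has the same color as $i$, which has probability at most $1/32$. In particular, the $L$ votes on $i$ are independent and each is wrong with probability at most $1/16$. By a union bound over subsets of the votes, at least half of them are wrong with probability at most
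$$2^L\cdot16^{-L/2}=2^{-L}\le\frac1{8n}.$$
Summing over $i$ proves the lemma. $\square$

### 3.2 Signal reduction

Let $B=2^b$ and let $\sigma\in\mathbb F_2^{n\times b}$ be uniformly random. It splits any function $y$ into $B$ *buckets*,
$$y_j=\sum_{f:\ \sigma^\top f=j}\widehat y_f\,\chi_f,\qquad j\in\mathbb F_2^b .$$

**Claim 6.** *Two distinct frequencies share a bucket with probability $1/B$. For any $a\in\mathbb F_2^n$, one Hadamard transform of length $B$ computes all the values $y_j(a)$ from the values $y(\sigma t+a)$, $t\in\mathbb F_2^b$.*

*Proof.* If $f\ne g$, then $\sigma^\top(f+g)$ is uniform. Also $\chi_f(\sigma t+a)=\chi_f(a)(-1)^{\langle\sigma^\top f,t\rangle}$, so
$$y(\sigma t+a)=\sum_j y_j(a)(-1)^{\langle j,t\rangle}.$$
Hence the $y_j(a)$ are the Fourier coefficients of $t\mapsto y(\sigma t+a)$. $\square$

### 3.3 Exact Fourier recovery

The algorithm treats every bucket as if it held a single character. Its mistakes become part of the residual and are corrected in later rounds.

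---
**Algorithm 2** LEARN

**input:** an oracle for $x$, and integers $k,d$.

1. Set $z=0$, and let $B_0$ be the least power of two with $B_0\ge80k$.
2. **for** $B=B_0,B_0/2,\dots,1$, perform one round:
   - Draw a fresh matrix $\sigma$ with $B$ buckets, and fresh colorings.
   - Evaluate all buckets $y_j$ of the residual $y=x-z$ at $0$ and at the color classes.
   - For each $j$, compute $g=\mathrm{VOTE}(y_j)$. If $|g|\le d$, add $y_j(0)\chi_g$ to $z$.
3. **return** the nonzero coefficients of $z$ and their frequencies.

---

All frequencies of the residual are low order throughout the run.

**Lemma 7.** *Suppose a round with $B$ buckets starts with a residual having $s$ nonzero coefficients, and ends with one having $s'$. Then $\mathbb E[s']\le2s\,(s/B+1/8)$.*

*Proof.* Call $f\in\mathrm{supp}(\widehat y)$ *lost* unless it is the only element of the support in its bucket and VOTE returns $f$ there. The colorings are independent of $\sigma$, so by Claim 6 and Lemma 5, $f$ is lost with probability at most $s/B+1/8$.

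The new residual is the sum over $j$ of $y_j$ minus the term, if any, that bucket $j$ adds to $z$. For a bucket with no lost frequency, this difference is zero. For a bucket with $m\ge1$ lost frequencies, it has at most $m+1\le2m$ terms. So $s'$ is at most twice the number of lost frequencies. $\square$

**Proof of Theorem 2:** We prove the following by induction on $B$.

> If the round with $B$ buckets starts with a residual having $s$ nonzero coefficients, then the final output is wrong with probability at most $8s/B$.

If $s=0$, all buckets vanish and $z$ never changes again. If $s\ge B/8$, there is nothing to prove. These two cases cover every $B\le8$. In the remaining case Lemma 7 gives $\mathbb E[s']\le s/2$. Later rounds use fresh randomness, so by induction the failure probability is at most
$$\mathbb E\left[\frac{8s'}{B/2}\right]\le\frac{8s}{B}.$$
This completes the induction. Hence LEARN fails with probability at most $8k/B_0\le1/10$.

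**Sample complexity:** We compute $y_j(a)$ as $x_j(a)-z_j(a)$. By Claim 6, a round makes at most $(32dL+1)B$ queries, whose positions depend only on the random choices. The values of $B$ sum to less than $2B_0=O(k)$, so the total is $O(kd\log n)$.

**Runtime:** Store $z$ as a list of $O(k)$ terms, each frequency given by its at most $d$ nonzero positions. A round has three costs.

- *Queries and votes take $O(BnL)$.* Visit the vectors $t$ in Gray code order, so that updating $\sigma t$ takes $O(n)$ steps. At each $t$, flip the bits of each color class, query, and flip them back. This takes $O(nL)$ steps, as does each call to VOTE and the drawing of the round's randomness.
- *Fast Hadamard transforms take $O(dL\cdot B\log B)$.*
- *Subtracting $z$ takes $O(kdL)$.* A term with frequency $f$ affects only the bucket $\sigma^\top f$, which is a sum of at most $d$ rows of $\sigma$. Its signs at all color classes are found by looking up the colors of its at most $d$ positions in each coloring.

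The $O(\log k)$ rounds therefore take $O(knL+kdL\log k)$ steps in total. At the end, a radix sort merges repeated frequencies in time $O(kn)$. $\square$

## 4 Robust recovery

Two changes handle noise. Signs are compared at random base points, as in [1, 8, 11], and coefficients are read from a second, larger hash table. We use Parseval's identity in the form $\mathbb E_p[e(p)^2]=\|\widehat e\|_2^2$, for uniform $p\in\mathbb F_2^n$.

### 4.1 Location

Along with the colorings, draw independent uniform base points $p_1,\dots,p_L\in\mathbb F_2^n$. Let ROBUSTVOTE be Algorithm 1 with its test replaced by $u(p_\ell)\,u(p_\ell+a_{\ell,i})<0$.

**Lemma 8.** *If $u=c\chi_f+e$ with $c\neq0$, $|f|\le d$ and $\|\widehat e\|_2^2\le c^2/64$, then* ROBUSTVOTE$(u)=f$ *with probability at least $7/8$.*

*Proof.* Each of the two points in a test is uniform. By Markov's inequality, $|e|\ge|c|$ holds there with probability at most $1/64$. Otherwise $u$ has the sign of $c\chi_f$ there. So a vote is wrong with probability at most $1/32+2/64=1/16$. The votes on a coordinate are independent, and the calculation in Lemma 5 applies. $\square$

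### 4.2 Estimation

Let $B_0=2^T$ be the least power of two with $B_0\ge2^{17}k/\delta$, and put $B_r=B_0/2^r$. Let $M_r$ be the least power of two with $M_r\ge64(r+1)^2B_r/\delta$. Then
$$\sum_{r=0}^T\frac{B_r}{M_r}\le\frac{\delta}{32},\qquad\sum_{r=0}^TM_r=O(k/\delta^2).\tag{3}$$

---
**Algorithm 3** ROBUSTLEARN

**input:** an oracle for $x$, integers $k,d$, and an accuracy $\delta$.

1. Set $z=0$.
2. **for** $r=0,\dots,T$, perform one round on $y=x-z$ with fresh randomness:
   - Hash $y$ into $B_r$ buckets and run ROBUSTVOTE on each, using the same colorings and base points for all buckets. Let $\Lambda$ be the set of low order frequencies returned.
   - Draw a uniform matrix $\tau$ with $M_r$ buckets and a uniform $p\in\mathbb F_2^n$. For each $g\in\Lambda$, use Claim 6 to compute
   $$v_g=\chi_g(p)\sum_{f:\ \tau^\top f=\tau^\top g}\widehat y_f\,\chi_f(p).$$
   - Add $\sum_{g\in\Lambda}v_g\chi_g$ to $z$.
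3. **return** $\widehat z$.

---

Say that a pair $(S,N)$ *covers* $y$ if $S$ is a set of low order frequencies, $N>0$, and $\mathrm{tail}_S(y)\le N$. Such pairs are used only in the analysis.

**Lemma 9.** *Consider a round with $B=B_r$ and $M=M_r$. Suppose $(S,N)$ covers $y$ and $s=|S|\le B/32$. Then the new residual is covered by a pair $(S',N')$, determined by the random choices of this round, such that $N'\ge N$ and*
$$\mathbb E|S'|\le\frac s4,\qquad\mathbb E\left[\frac{N'}N-1\right]\le\frac{1024s}B+\frac BM .$$

*Proof.* Call $f\in S$ *heavy* if $\widehat y_f^{\,2}>1024N/B$. In the first hashing, a heavy $f$ collides with another element of $S$ with probability at most $1/32$. The sum of squared coefficients that its bucket receives from outside $S$ has mean at most $N/B$, so it exceeds $\widehat y_f^{\,2}/64$ with probability at most $1/16$. By Lemma 8,
$$\Pr[f\notin\Lambda]\le\tfrac1{32}+\tfrac1{16}+\tfrac18=\tfrac7{32}.$$
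Let $S'$ consist of the heavy frequencies outside $\Lambda$, together with those $g\in\Lambda$ that collide under $\tau$ with an element of $S\setminus\{g\}$. The set $\Lambda$ has at most $B$ elements and is independent of $(\tau,p)$. Hence $\mathbb E|S'|\le7s/32+Bs/M\le s/4$.

For $g\in\Lambda$, define
$$e_g=\sum_{f\notin S\cup\{g\}:\ \tau^\top f=\tau^\top g}\widehat y_f\,\chi_f(p),\qquad\text{and set}\qquad N'=N+\frac{1024sN}{B}+\sum_{g\in\Lambda}e_g^2 .$$
At $g\in\Lambda\setminus S'$, the new residual coefficient is $\widehat y_g-v_g=\pm e_g$. A frequency outside $\Lambda\cup S'$ keeps its coefficient, and it either lies outside $S$ or is a non-heavy element of $S$. So $(S',N')$ covers the new residual. Finally, Parseval's identity and Claim 6 give $\mathbb E[e_g^2\mid\Lambda]\le N/M$, which proves the bound on $N'$. $\square$

### 4.3 Iterative peeling

**Proof of Theorem 3:** Let $F=\|\widehat x-\widehat z\|_2^2$ be the final error. Put $\varphi(w)=\min\{1,\ln\max\{1,w\}\}$, so that $\varphi(\alpha w)\le\alpha-1+\varphi(w)$ whenever $\alpha\ge1$. We claim that if $(S,N)$ covers the residual before round $r$, and $s=|S|$, then
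$$\mathbb E\,\varphi(F/N)\le\frac{2048s}{B_r}+\sum_{i=r}^T\frac{B_i}{M_i},\tag{4}$$
where the expectation is over the remaining rounds.

We use downward induction on $r$, where $r=T+1$ denotes the end of the run and $B_{T+1}=1/2$. If $s>B_r/32$, the right side exceeds 1 and the claim holds. Suppose $s\le B_r/32$. For $r=T+1$ this forces $s=0$, so $F\le N$ and the left side vanishes. For $r\le T$, Lemma 9 and the induction hypothesis give
$$\mathbb E\,\varphi(F/N)\le\mathbb E\left[\frac{N'}N-1\right]+\mathbb E\,\varphi(F/N')\le\frac{1024s}{B_r}+\frac{B_r}{M_r}+\frac{2048\,(s/4)}{B_r/2}+\sum_{i=r+1}^T\frac{B_i}{M_i},$$
which is (4).

Now take $r=0$, a minimizing set $S$ from Definition 1, and any $N>\mathrm{Err}(\widehat x,k,d)$. By (3) and (4), $\mathbb E\,\varphi(F/N)\le\delta/64+\delta/32$. Since $\varphi(1+\delta)\ge\delta/2$, Markov's inequality gives
$$\Pr[F>(1+\delta)N]\le3/32<1/10 .$$
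The algorithm does not depend on $N$. Letting $N$ decrease to $\mathrm{Err}(\widehat x,k,d)$ proves the guarantee.

**Runtime and sample complexity:** Location uses at most $(32d+1)L$ shifts per round, and estimation uses $M_r$ queries. By (3), the total number of queries is $O(\delta^{-1}kd\log n+\delta^{-2}k)$. Their positions depend only on the random choices.

Fix $\delta$. Each base point adds $O(n)$ steps per vector $t$ and $O(d)$ steps per term of $z$, so location obeys the time bound of Section 3.3. Removing repetitions from $\Lambda$ and estimating the coefficients take $O(M_r(n+\log M_r)+kd)$ steps in round $r$. These costs sum to $O(kn+kd\log k)$, so the total runtime is $O(k(n+d\log k)\log n)$. $\square$

## References

[1] A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause. Efficiently learning Fourier sparse set functions. *NeurIPS*, 2019. Full version in the supplementary material.

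[2] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[3] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[4] S.-S. Choi, K. Jung and J. H. Kim. Almost tight upper bound for finding Fourier coefficients of bounded pseudo-Boolean functions. *COLT*, 2008.

[5] Y. E. Erginbas, J. S. Kang, A. Aghazadeh and K. Ramchandran. Efficiently computing sparse Fourier transforms of $q$-ary functions. arXiv:2301.06200, 2023.

[6] V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research* 8:1431–1460, 2007.

[7] A. C. Gilbert, Y. Li, E. Porat and M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

[8] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

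[9] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[10] J. S. Kang, L. Butler, A. Agarwal, Y. E. Erginbas, R. Pedarsani, K. Ramchandran and B. Yu. SPEX: Scaling feature interaction explanations for LLMs. *ICML*, 2025.

[11] X. Li, J. K. Bradley, S. Pawar and K. Ramchandran. SPRIGHT: A fast and robust framework for sparse Walsh-Hadamard transform. arXiv:1508.06336, 2015.

[12] R. Scheibler, S. Haghighatshoar and M. Vetterli. A fast Hadamard transform for signals with sub-linear sparsity in the transform domain. arXiv:1310.1803, 2013.
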